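# Forced Invariance: Perpetual Re-publication of Dynamic Datasets Reduces to Local Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a given level of privacy, a trusted publisher can usually release far more than a collector who receives one randomized tuple from each person. This paper shows that the advantage vanishes if the publisher must follow arbitrary insertions and deletions indefinitely. For tables of $n$ tuples over a finite domain, we give a family of update histories on which every $\varepsilon$-differentially private publisher is simulated by an $\varepsilon$-locally private protocol in which each person speaks once. The simulation error tends to zero as the history grows. The result covers every analysis task, and does not restrict the publisher's memory or running time. It also holds for disclosure risk $1/m$, provided that the adversary knows the algorithm and learns a positive random fraction of the deleted values.

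The converse holds exactly for last-in-first-out updates. For arbitrary updates, it holds with a polynomially larger table, the protocol being applied to a sample of that table. Hence, ignoring running time, the concept classes that can be privately re-learned forever are those learnable from statistical queries. On a domain of polynomial size, $\exp(O(n\log n))$ releases force the collapse, whereas under approximate privacy $2^{n/\log^2 n}$ releases do not.

**General Terms:** Algorithms, Theory.
**Keywords:** Privacy, Re-publication, m-invariance, Local model.

## 1. INTRODUCTION

Private data analysis is carried out under two kinds of trust. In *centralized publication*, a publisher holds the microdata and decides what to release. In *distributed collection*, now called the *local model*, every individual randomizes her own tuple before anybody sees it. For a single release, the first is much more powerful. For example, parity functions can be learned from polynomially many tuples by a trusted publisher, but require exponentially many in the local model [17].

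This paper concerns centralized publication of a table that keeps changing. Xiao and Tao [23] began the study of this problem in the presence of both insertions and deletions. They argued that its key is *persistent invariance*: each tuple should be assigned a *signature*, namely a set of candidate sensitive values, and keep it for life. Their principle, m-invariance, bounds the disclosure risk by $1/m$ in their adversary model, however many releases are made.

Later work under differential privacy [10] took another route. It spreads noise over many tuples at once, and achieves almost the accuracy of a single release on counting queries [7, 11, 18]. Its error bounds, however, grow with time. Two questions therefore remain. What can be published forever, with neither privacy nor accuracy deteriorating? And is invariance one technique among many, or does every solution contain it?

### 1.1 Motivation

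Consider a ward with two beds. Ann occupies the first for a long time, while the second receives a new patient daily. Each day, the hospital reports a noisy count of the patients who have a certain disease. If the noise is drawn afresh every day, averaging the reports reveals Ann's condition. If one noise value is reused, the differences between reports reveal the short-stay patients. A natural repair gives Ann one noise value for her whole stay, and every other patient a value of her own. But then the patients could have added the noise themselves, and trusting the hospital has gained nothing.

This argument treats only additive noise and a single count. A publisher might instead release a generalized table, a synthetic dataset or a classifier. It might keep secret state, and correlate its releases in arbitrary ways. We show that on a suitable history, all such methods lead to the same outcome.

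The history extends the ward to $n$ beds. Each occupant of bed $i$ sees $B$ successive occupants of bed $i+1$, like the digits of an odometer (Table 1).

| Timestamp | 111 | 112 | 121 | 122 | 211 | 212 | 221 | 222 |
|---|---|---|---|---|---|---|---|---|
| Bed 1 | 1 | 1 | 1 | 1 | 2 | 2 | 2 | 2 |
| Bed 2 | 11 | 11 | 12 | 12 | 21 | 21 | 22 | 22 |
| Bed 3 | 111 | 112 | 121 | 122 | 211 | 212 | 221 | 222 |

**Table 1: The odometer history for $n=3$, $B=2$ (entries are tuple identifiers)**

The values in beds $1,\dots,i-1$ contain a bounded amount of information. During most of the $B$ stays in bed $i$, therefore, an observer learns almost nothing new about them. In that case, the releases of the stay can be generated almost perfectly *without those values*, from the public record and the value in bed $i$ alone. Applying this to every bed removes the publisher altogether.

### 1.2 Contributions

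To our knowledge, this paper gives the first characterization of unbounded re-publication that applies to arbitrary tasks. Throughout, the sensitive domain is finite, lifespans are public, and accuracy is required of each release separately.

First, we prove that invariance is forced (Theorem 1). Take any publisher on the odometer history, with independent sensitive values. Suppose that the adversary knows the algorithm, and learns each deleted value with some probability $p>0$. For large $B$, her belief about the table at a typical timestamp is close to a product of per-tuple signatures. Each signature is settled before the next younger live tuple is first published.

Second, we deduce that trust is worthless on this history (Theorem 2). The publisher can be replaced by a local protocol with the same $n$, the same $\varepsilon$ (or the same risk $1/m$), and almost the same error on every task. For $(\varepsilon,\delta)$-privacy, the protocol has parameter $2\varepsilon$ and loses about $2n\delta$ more in error. Lower bounds for sequential local protocols thus transfer to perpetual re-publication. We also find that, against the adversary above, truthful publication eventually needs $m-1$ counterfeits per real tuple.

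Third, we prove converses. On last-in-first-out histories, a local protocol yields a publisher with no loss (Lemma 4). On arbitrary histories, a publisher can forever maintain a run of the protocol on a stratified sample of a polynomially larger table (Theorem 3).

Finally, we examine how many releases are needed. For independent, identically distributed tuples of polynomial bit length, $T$ releases already reduce the publisher to $\Omega(\log T/\log n)$ curators who do not trust each other, up to a maximum of $n$ (Corollary 3). This yields a strict hierarchy among polynomial horizons under pure privacy (Theorem 4). Under approximate privacy, on domains of polynomial size, the full collapse occurs at $\log T=n$ up to polylogarithmic factors (Theorem 5).

Section 2 defines the problem. Section 3 establishes the collapse, and Section 4 presents the algorithm for arbitrary updates. Section 5 studies the number of releases. Section 6 reviews earlier work, and Section 7 concludes.

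## 2. FUNDAMENTAL DEFINITIONS

Each tuple has a fixed sensitive value in a finite domain $\mathcal X$ of size $\lambda\ge2$. As in [23], its identity, quasi-identifiers and lifespan are public. We write $z_{<i}$ for the entries of a sequence $z$ with index below $i$. KL denotes relative entropy in nats, and TV denotes total variation distance. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**DEFINITION 1 (HISTORY).** *A **history** of size $n$ and length $T$ is a sequence of snapshots $S_1,\dots,S_T$, each a set of $n$ tuples, in which every tuple belongs to consecutive snapshots. The **rank** of a tuple in $S_t$ is its position in order of insertion, the oldest having rank 1. The history is **stack-like** if every update replaces some number of the youngest tuples.*

Ties in insertion time are broken once and for all. The rank of a tuple never increases.

**DEFINITION 2 (PUBLISHER).** *A **publisher** is a randomized algorithm that, at each timestamp $t$, outputs a release $Y_t$ from a countable set. It may use the values of all tuples inserted so far, and all its earlier coins.*

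Our negative results allow the publisher to know the history in advance. Our algorithms learn each update only when it occurs.

**DEFINITION 3 (PRIVACY).** *A publisher is **$(\varepsilon,\delta)$-private** if, for any two assignments of values that differ in one tuple, the corresponding laws $P,P'$ of $(Y_1,\dots,Y_T)$ satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$. It is **$\varepsilon$-private** if $\delta=0$.*

Changing a value alters one insertion and at most one deletion. Our negative results therefore also apply to event-level privacy on update streams, with a constant factor in $\varepsilon$.

**DEFINITION 4 (VIEW AND SAFETY).** *When a tuple is deleted, the adversary receives a **report** on it. The report is the tuple's value with probability $p$, and is blank otherwise. These choices are independent and hidden from the publisher. The **view** $V_t^-$ consists of $Y_1,\dots,Y_{t-1}$ and the reports on the tuples deleted before the $t$-th release. The view $V_t$ also includes $Y_t$.*

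*A publisher is **$(m,p)$-safe** if the following holds when all values are independent and uniform. Given either $V_t^-$ or $V_t$, no tuple of $S_t$ takes any value with probability above $1/m$.*

This adversary is stronger than that of [23] in two respects. She knows the algorithm, as in [22], and she learns some other people's values, as in [21].

**DEFINITION 5 (TASK).** *A **task** is a family of pairs $(\mu,\ell)$, where $\mu$ is a distribution on $\mathcal X^n$ and $\ell(x,y)\in[0,1]$ is a loss. A publisher has **error** at most $\alpha$ on a history if $\mathbb E\,\ell(x,Y_t)\le\alpha$ for every pair, every $t$, and every fixed choice of values outside $S_t$. Here $x\sim\mu$ lists the values of $S_t$ by rank.*

If every $\mu$ is a point mass, we speak of a *worst-case task*; answering a workload of COUNT queries is an example. Product distributions give estimation, testing and learning problems.

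**DEFINITION 6 (PROTOCOL).** *A **protocol** for persons holding $x_1,\dots,x_n$ first draws a public random value $z_0$. Then, for $i=1,\dots,n$, person $i$ announces $z_i\sim R_i(\cdot\mid z_{<i},x_i)$. The output is a function of the transcript $z$.*

*The protocol is **$\varepsilon$-local** if $R_i(\cdot\mid z_{<i},a)\le e^\varepsilon R_i(\cdot\mid z_{<i},a')$ always holds. It is **$m$-safe** if, for uniform inputs, no $x_i$ takes any value with probability above $1/m$ given $z$. Its error on a task is the supremum of its expected loss over the pairs $(\mu,\ell)$.*

This is the sequentially interactive local model, with a fixed speaking order.

## 3. THEORY OF PERPETUAL RE-PUBLICATION

Section 3.1 extracts a protocol from an arbitrary publisher. Section 3.2 proves that the protocol imitates the publisher, and Section 3.3 derives the consequences for privacy. All proofs are given in the appendix.

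### 3.1 The Induced Protocol

**DEFINITION 7 (ODOMETER HISTORY).** *The tuples of $\mathcal O(n,B)$ are the nonempty words of length at most $n$ over $\{1,\dots,B\}$. Its timestamps are the words of length $n$, in lexicographic order. The snapshot at a timestamp consists of its $n$ nonempty prefixes, shorter prefixes being older.*

*The **episode** of a tuple $u$ comprises the releases made during its lifespan, and the reports on all tuples that have $u$ as a prefix, including $u$ itself.*

This history is stack-like and has length $B^n$. We regard the last snapshot as deleted after the last release.

Fix a publisher, a probability $p\in(0,1]$, and a distribution $\pi$ on $\mathcal X$ whose smallest probability $\pi_{\min}$ is positive. Draw all values independently from $\pi$, and run the publisher on $\mathcal O(n,B)$. Independently, choose a uniform timestamp $J=J_1\cdots J_n$. Let $X_i$ be the value of the tuple $J_1\cdots J_i$.

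We cut the view at time $J$ into $n+1$ pieces:

- For $0\le i<n$, the piece $Z_i$ consists of $J_{i+1}$ and the episodes of the tuples $J_1\cdots J_i\,j$ with $j<J_{i+1}$.
- The piece $Z_n$ is the release at time $J$.

Thus $Z=(Z_0,\dots,Z_n)$ is equivalent to $(J,V_J)$. Similarly, $Z_{<i}$ is equivalent to the word $J_1\cdots J_i$ together with the view $V_t^-$, where $t$ is the first timestamp of that tuple. The publisher has not used $X_i$ in producing this view. Hence

$$X_i\sim\pi\ \text{ is independent of }(X_{<i},Z_{<i}).\tag{1}$$

**EXAMPLE 1.** In Table 1, let $J=222$. Then $Z_0$ contains the first four releases, $Z_1$ the next two, $Z_2$ the seventh, and $Z_3$ the eighth. ∎

**DEFINITION 8 (INDUCED PROTOCOL AND SIGNATURE).** *The **induced protocol** draws $z_0$ from the law of $Z_0$, uses*

$$R_i(z_i\mid z_{<i},a)=\Pr[Z_i=z_i\mid Z_{<i}=z_{<i},\,X_i=a],$$

*and outputs $z_n$. The **signature** of the tuple of rank $i$ is the distribution $\sigma_i(a)=\Pr[X_i=a\mid Z_{\le i}]$.*

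The protocol reaches only prefixes of positive probability, so by (1) it is well defined. In effect, each person invents a stretch of the publication record, using only her own value and what has been invented so far. A signature in the sense of [23] corresponds to a $\sigma_i$ that is uniform on a set of values.

### 3.2 Forced Invariance

Let $P_x$ be the law of $Z$ given $X=x$, and let $Q_x$ be the law of the induced transcript on input $x$. The cost of person $i$'s ignorance of the older values is

$$D_i(x_{<i},a)=\mathbb E\Big[\mathrm{KL}\big(\mathrm{law}(Z_i\mid Z_{<i},X_{<i}=x_{<i},X_i=a)\,\big\|\,R_i(\cdot\mid Z_{<i},a)\big)\ \Big|\ X_{<i}=x_{<i}\Big].$$

**LEMMA 1.** *For all $i$ and $x_{<i}$,*

$$\sum_a\pi(a)\,D_i(x_{<i},a)\le\frac1{pB}\sum_{h<i}\ln\frac1{\pi(x_h)}.$$

The bound does not depend on the size of the releases or of the publisher's state.

**THEOREM 1 (FORCED INVARIANCE).** *For every publisher on $\mathcal O(n,B)$, private or not, and all $p$ and $\pi$ as above,*

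$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Z)\,\|\,\sigma_1\times\dots\times\sigma_n\big)=\mathbb E_{x\sim\pi^n}\mathrm{KL}(P_x\|Q_x)\le\frac{n^2\ln\lambda}{2pB}.\tag{2}$$

*Moreover, for every $x\in\mathcal X^n$,*

$$\mathrm{KL}(P_x\|Q_x)\le\frac{n^2\ln(1/\pi_{\min})}{2p\,\pi_{\min}B}.\tag{3}$$

For large $B$, Inequality 2 says two things. The adversary's current belief about a tuple is essentially its signature, which was fixed earlier. Also, her beliefs about different tuples are essentially independent, so tuples no longer hide behind one another. Inequality 3 extends the simulation to every table, however unlikely it is under $\pi$.

### 3.3 Collapse to the Local Model

The induced protocol approximates the publisher's output, but inherits its privacy exactly.

**LEMMA 2.** *(a) Suppose that changing any one tuple's value from $a'$ to $a$ multiplies the probability of each release sequence by at most $e^\varepsilon$. Then $R_i(\cdot\mid z_{<i},a)\le e^\varepsilon R_i(\cdot\mid z_{<i},a')$.*

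*(b) If $\pi$ is uniform and the publisher is $(m,p)$-safe, then $\sigma_i(a)\le1/m$ always holds, and the induced protocol is $m$-safe.*

For $\delta>0$ we use a variant of the known reduction from approximate to pure local privacy [6].

**LEMMA 3.** *If the transcript of a protocol is $(\varepsilon,\delta)$-private as a function of $x$, then some $2\varepsilon$-local protocol has a transcript within TV distance $2n\delta$ of it on every input.*

We arrive at the main result.

**THEOREM 2 (COLLAPSE).** *Suppose that a publisher has error at most $\alpha$ for some task on $\mathcal O(n,B)$. Put $\eta=\frac n2\sqrt{\lambda\ln\lambda/B}$.*

1. *If it is $\varepsilon$-private, some $\varepsilon$-local protocol has error at most $\alpha+\eta$.*
2. *If it is $(\varepsilon,\delta)$-private, some $2\varepsilon$-local protocol has error at most $\alpha+\eta+2n\big(\delta+(1+e^\varepsilon)\eta\big)$.*
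3. *If it is $(m,p)$-safe with $p>0$, some $m$-safe protocol has error at most $\alpha+\eta/\sqrt p$.*

In part 2, $\delta$ needs to be small compared with $1/n$ only, and not with $1/T$. Parts 1 and 3 have an exact converse.

**LEMMA 4.** *An $\varepsilon$-local (respectively, $m$-safe) protocol with error $\alpha$ yields an $\varepsilon$-private (respectively, $(m,p)$-safe) publisher with error $\alpha$ on every stack-like history.*

Consequently, for every task, $n$ and $\varepsilon$, the optimal error over stack-like histories of length $T$ converges, as $T\to\infty$, to exactly the optimal error of $\varepsilon$-local protocols.

**EXAMPLE 2.** Consider testing whether the sensitive values are uniformly distributed, with constant $\varepsilon$ and a constant distance parameter. A one-time release needs $\Theta(\sqrt\lambda)$ tuples, whereas a sequential local protocol with error $1/3$ needs $\Omega(\lambda)$ (see [1]). By Theorem 2, a publisher with error $1/4$ on all histories needs $\Omega(\lambda)$ tuples. ∎

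**EXAMPLE 3.** Part 3 fails for $p=0$. Let $\lambda=m=2$, and release every value XORed with one secret random bit. This is $(2,0)$-safe, yet it shows which tuples agree. The transcript of a 2-safe protocol is independent of the input, and cannot show this. ∎

Theorem 1 also settles the worst-case long-run cost of counterfeiting against our adversary. Call a publisher *truthful* if every release is a table whose sensitive column contains all values of the snapshot, with multiplicity. The remaining rows are *counterfeits*. Every counterfeited generalization [23] is truthful.

**COROLLARY 1.** *Let $2\le m\le\lambda$ and $p>0$. Run a truthful $(m,p)$-safe publisher on $\mathcal O(n,B)$ with independent uniform values. The release at a uniform timestamp has fewer than $(m-1)n$ counterfeits with probability at most*

$$(m\lambda)^n\cdot\frac n2\sqrt{\frac{\ln\lambda}{pB}},$$

*which tends to 0 as $B\to\infty$. Conversely, $(m-1)n$ counterfeits suffice on every history.*

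Finally, postponing the releases does not avoid the collapse. Call a mechanism *offline* if it sees all values of the history before producing any release.

**LEMMA 5.** *For a worst-case task, an $(\varepsilon,\delta)$-private offline mechanism with error $\alpha$ on $\mathcal O(n,\lambda B)$ yields a $(2\varepsilon,(1+e^\varepsilon)\delta)$-private publisher with error at most $\alpha$ on $\mathcal O(n,B)$.*

## 4. RE-PUBLICATION UNDER ARBITRARY UPDATES

Lemma 4 relies on the order of deletions. If an old tuple leaves, the messages of all younger tuples lose their context, and recomputing them costs privacy. Section 4.1 bounds this cost independently of time. Section 4.2 discusses the resulting characterization.

### 4.1 The Algorithm

Let $\Pi$ be a 1-local protocol for $k$ persons, and let $n=ks$. We divide each snapshot into $k$ *bands*, where band $j$ holds ranks $(j-1)s+1,\dots,js$. Band $j$ plays the role of person $j$.

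Two ideas keep the privacy loss finite. First, a tuple's randomized answers are stored, and are reused while the questions stay the same. Second, the questions put to a tuple change repeatedly only if many *older* tuples are deleted. Each such deletion lowers its rank, which can happen fewer than $n$ times.

A band produces its message by the rejection sampling of [17]. Fix a value $a_0\in\mathcal X$. Given $\varepsilon,\eta\in(0,1)$, set

$$q=\Big\lceil3\ln\frac{3k}\eta\Big\rceil,\qquad\tau=\frac\eta{12kq},\qquad\gamma=\frac{\varepsilon\tau}{6qk^2},\qquad s_0=\frac{\ln(6kq/\eta)}{2\gamma^2\tau^2}.$$

Each band operates in *phases*. A phase of band $j$ begins by drawing independent candidates $w_1,\dots,w_q\sim R_j(\cdot\mid z_{<j},a_0)$, and independent thresholds $\theta_1,\dots,\theta_q$ uniform in $[0,1]$. The candidates define the questions

$$\phi_r(a)=\frac{R_j(w_r\mid z_{<j},a)}{e\cdot R_j(w_r\mid z_{<j},a_0)}\in[0,1].$$

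A tuple with value $a$ *answers* by giving $q$ independent bits, where bit $r$ equals 1 with probability $\frac12+\gamma(\phi_r(a)-\frac12)$. Figure 1 shows the procedure.

```
Algorithm Republish (timestamp t)
1.  if t = 1, draw z_0 and set all counters c_j to 0
2.  for j = 1 to k
3.      add to c_j the number of tuples just deleted from bands 1..j
4.      if t = 1, or z_{j-1} was refreshed at this timestamp
5.          start a new phase of band j and discard its stored answers
6.      if a phase has just started, or c_j >= tau*s    // refresh z_j
7.          store an answer from each tuple of band j that has not
            yet answered in this phase of band j
8.          for each r, e_r = 1/2 + (mean of bit r over band j - 1/2)/gamma
9.          z_j = the first w_r with theta_r <= e_r (w_1 if there is none)
10.         c_j = 0
11. release the output of the protocol on (z_0, ..., z_k)
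```

**Figure 1: The re-publication algorithm**

**THEOREM 3.** *Let $\Pi$ be a 1-local protocol for $k$ persons, and let $n=ks$ with $s\ge s_0=\tilde O(k^8/(\varepsilon^2\eta^4))$. Then Republish is $\varepsilon$-private on every history of size $n$, whatever its length. For every assignment of values and every $t$, the release $Y_t$ is within TV distance $\eta$ of the output of $\Pi$ on $k$ tuples of $S_t$, one drawn uniformly from each band.*

### 4.2 Discussion

A *statistical query* asks for the mean of a bounded function of one example, up to a stated tolerance. Call a concept class *perpetually learnable* if, for any accuracy and failure probability, some $\varepsilon$-private publisher solves its PAC learning task on all histories of some size $n$. Here $n$ must be polynomial in the bit length of an example and in the inverses of those two parameters.

**COROLLARY 2.** *Fix $\varepsilon\in(0,1)$, and ignore running time. A concept class is perpetually learnable if and only if it is learnable from polynomially many statistical queries of inverse-polynomial tolerance. This holds both for distribution-free learning and for a fixed distribution of examples.*

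By contrast, a one-time publisher can learn any finite class from a number of tuples logarithmic in its cardinality [17].

The corollary also shows that a tuple's message must be allowed to depend on older messages. Under the uniform distribution, the masked parities of [17] are learnable from statistical queries, but need exponentially many persons if all speak simultaneously. The protocols in Theorem 2 therefore cannot be made non-interactive.

## 5. THE NUMBER OF RELEASES

Theorem 2 uses $B^n$ releases. Section 5.1 shows what shorter histories imply, and Section 5.2 proves that an exponential length is needed for the full collapse.

### 5.1 Polynomially Many Releases

Let $n=ks$. The *batched odometer history* replaces each tuple of $\mathcal O(k,B)$ by $s$ tuples with the same lifespan. Its length is only $B^k$.

**COROLLARY 3.** *Let all values be independent and identically distributed. Suppose that an $\varepsilon$-private publisher has expected loss at most $\alpha$ at every timestamp of the batched odometer history. Then $k$ curators, each holding $s$ tuples and sending one $\varepsilon$-private message in turn, can achieve expected loss at most $\alpha+\sqrt{kn\ln\lambda/(4B)}$.*

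If $\ln\lambda$ is polynomial in $n$, a polynomial $B$ makes the additional loss small. Then $T$ releases correspond to $k=\Theta(\log T/\log n)$ curators.

For upper bounds, we use the logarithmic method [3] with rebuilding, which was applied to private dynamic data in [18].

**LEMMA 6.** *Let $b\ge2$ and $H\ge1$ be integers with $T<b^H$. On any history of size $n$ and length $T$, groups of tuples can be formed online, without inspecting values, so that:*

1. *every tuple belongs to at most $N=Hb(1+\log_{9/8}n)$ groups;*
2. *every snapshot is partitioned by the live parts of at most $H$ groups already formed, and each such group $G$ with $g$ live tuples has $|G|\le9g/8$.*

The *inner product task* with $K$ blocks is the following worst-case task on $\mathcal X=\{0,1\}^n$. Listed by rank, the snapshot is promised to consist of $K$ blocks, each containing $n/K$ equal values. Any two values from different blocks have the same inner product $c$ modulo 2. The loss is 1 unless the release equals $c$.

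**THEOREM 4 (HIERARCHY).** *Fix $\varepsilon\in(0,1)$ and an integer $H\ge1$. Consider the inner product task with $K=10H$ blocks, as $n$ grows through multiples of $K$. Some $\varepsilon$-private publisher has error $o(1)$ on all histories of length at most $n^{H/2}$. On a certain history of length $n^{20H}$, every $\varepsilon$-private publisher has error at least $1/2-o(1)$.*

### 5.2 The Threshold of the Full Collapse

In the *parity task*, $d=\lceil2\log_2n\rceil$ and $\mathcal X=\{0,1\}^d\times\{0,1\}$. The values of the snapshot are independent pairs $(v,\langle c,v\rangle\bmod2)$, where $v$ is uniform and $c\in\{0,1\}^d$ is unknown. The loss is 1 unless the release equals $c$.

**THEOREM 5 (THRESHOLD).** *Fix $\varepsilon\in(0,1)$, and let $\delta=n^{-2}$. For the parity task, some $(\varepsilon,\delta)$-private publisher has error $o(1)$ on all histories of length at most $2^{n/\log^2n}$. Every $2\varepsilon$-local protocol has error $1-o(1)$. So does every $(\varepsilon,\delta)$-private publisher on $\mathcal O(n,n^7)$, whose length is $2^{7n\log_2n}$.*

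## 6. RELATED WORK

Earlier research on repeated publication falls into three groups. The first develops generalization principles. Xiao and Tao [23] show that a tuple's candidate values must persist across releases, and prove that m-invariance suffices in their model. Bu et al. [5] treat changing values and corrupted individuals, while He et al. [14] exploit equivalences among the tuples of m-invariant releases. These works analyze particular publication formats, whereas Theorem 1 applies to any format.

The second group designs differentially private mechanisms. The tree mechanism [7, 11] maintains counts, and Qiu and Yi [18] handle general linear queries under insertions and deletions. Their overhead is polylogarithmic in time. Theorem 2 shows that, for any workload, a guarantee independent of time cannot beat the local model. Reusing stored randomized answers, as in Section 4, is the memoization of [13].

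The third group proves lower bounds for specific tasks. For counting, see [9] and the recent tight bounds of [2]. Jain et al. [16] obtain bounds polynomial in $T$ by embedding static problems into streams. The constructions of [8, 15] load a dataset and then repeatedly insert and delete auxiliary tuples. They can be seen as two-level forerunners of the odometer history. None of these works simulates an arbitrary publisher in a weaker trust model.

The engine of Lemma 1 is classical: the total regret of a Bayesian predictor is at most the logarithm of the inverse prior probability of the truth [20] (see also [4]). Conditioning on a random number of observations to obtain near-independence is also the basis of correlation rounding [19]. Our contribution is to nest this argument along the history, and to recognize the pieces of the resulting view as the messages of a local protocol.

The result closest to ours is that of Amin, Joseph and Mao [1]. They prove that pure pan-privacy against multiple intrusions is equivalent to sequential local privacy. Their adversary reads the algorithm's *internal state*, and the successive states become the messages of the protocol. Our publisher's state is never exposed, and may hold all the raw data. The collapse here is caused by the releases alone.

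## 7. CONCLUSIONS

A publisher that must withstand all update histories forever can do no better than individuals who randomize their own tuples in turn. On stack-like histories the two models have exactly the same power, and on arbitrary histories they learn the same concept classes. In this sense, the persistent invariance proposed in [23] is a necessary feature of re-publication.

Several questions remain. First, our hard history has lifespans on many different scales, and it would be useful to know which natural lifespan distributions preserve the value of trust. Second, the polynomial in Theorem 3 is large, and we do not know whether arbitrary deletions require any such overhead. Third, Theorem 5 locates the threshold only for approximate privacy. Under pure privacy, the collapse may occur earlier.

## APPENDIX

**Proof of Lemma 1.** Fix a word $u$ of length $i-1$. Let $A$ be the event that its nonempty prefixes have the values $x_{<i}$, so that $\Pr[A]=\prod_{h<i}\pi(x_h)$. Let $V$ be the view just before the first timestamp beginning with $u$, and let $E_j$ be the episode of the tuple $uj$.

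Conditioning on $A$ multiplies any probability by at most $1/\Pr[A]$. The relative entropy of $\mathrm{law}(V,E_1,\dots,E_B\mid A)$ from the unconditional law is therefore at most $\ln(1/\Pr[A])$. Put $W_j=(V,E_{<j})$. The chain rule gives

$$\sum_{j=1}^BK_j\le\ln\frac1{\Pr[A]},\qquad K_j=\mathbb E\big[\mathrm{KL}\big(\mathrm{law}(E_j\mid W_j,A)\,\|\,\mathrm{law}(E_j\mid W_j)\big)\,\big|\,A\big].\tag{4}$$

Let $U_j$ be the value of $uj$, and let $F_j$ be $E_j$ without the report on $uj$. Define

$$K_j(a)=\mathbb E\big[\mathrm{KL}\big(\mathrm{law}(F_j\mid W_j,A,U_j=a)\,\|\,\mathrm{law}(F_j\mid W_j,U_j=a)\big)\,\big|\,A\big].$$

Whether the report on $uj$ is blank is independent of $(W_j,A,U_j,F_j)$. With probability $p$ it is not blank, and then $E_j=(U_j,F_j)$. Furthermore, $U_j\sim\pi$ is independent of $(W_j,A)$. Splitting $K_j$ according to the report, and dropping the nonnegative term for a blank report, we obtain

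$$K_j\ge p\sum_a\pi(a)K_j(a).\tag{5}$$

Now condition on $J_1\cdots J_i=uj$. Then $Z_{<i}$ is equivalent to $W_j$, the event $X_{<i}=x_{<i}$ is $A$, and $X_i=U_j$. For $i<n$, the piece $Z_i$ is a function of $F_j$ and the independent digit $J_{i+1}$. For $i=n$, it equals $F_j$. The word $J_1\cdots J_i$ remains uniform given $X_{<i}=x_{<i}$. By the data processing inequality, $D_i(x_{<i},a)$ is thus at most the average of $K_j(a)$ over all $u$ and $j$. Combining this with (4) and (5) proves the lemma. ∎

**Proof of Theorem 1.** By (1),

$$P_x(z)=\Pr[Z_0=z_0]\prod_i\Pr[Z_i=z_i\mid Z_{<i}=z_{<i},X_{\le i}=x_{\le i}],$$

and the law of $Z_{<i}$ under $P_x$ is its law given $X_{<i}=x_{<i}$. The chain rule yields $\mathrm{KL}(P_x\|Q_x)=\sum_iD_i(x_{<i},x_i)$.

By Lemma 1, the $i$-th term has mean at most $(i-1)\ln\lambda/(pB)$ under $\pi^n$, because the entropy of $\pi$ is at most $\ln\lambda$. As every $D_i$ is nonnegative, the term is also at most $(i-1)\ln(1/\pi_{\min})/(p\pi_{\min}B)$ for each $x$. Summing over $i$ gives the bounds in (2) and (3).

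For the equality in (2), Bayes' rule and (1) give

$$\pi(x_i)R_i(z_i\mid z_{<i},x_i)=\Pr[Z_i=z_i\mid Z_{<i}=z_{<i}]\,\sigma_i(x_i).$$

Multiplying over $i$,

$$\pi^n(x)\,Q_x(z)=\Pr[Z=z]\prod_i\sigma_i(x_i).\tag{6}$$

Both expectations in (2) therefore equal the relative entropy of the law of $(X,Z)$ from the distribution in (6). ∎

**Proof of Lemma 2.** (a) By (1),

$$R_i(z_i\mid z_{<i},a)=\Pr[Z_{\le i}=z_{\le i}\mid X_i=a]\big/\Pr[Z_{<i}=z_{<i}].$$

Fix $J$, the set of blank reports, and the values of all tuples other than $J_1\cdots J_i$. These are independent of $X_i$. Since $Z$ contains no report on that tuple, $Z_{\le i}$ is now a function of the releases. The assumed inequality applies to it, and is preserved when we average over what was fixed.

(b) For $i<n$, the signature $\sigma_i$ is the posterior of a tuple of $S_t$ given $V_t^-$, where $t$ is the first timestamp of $J_1\cdots J_{i+1}$. For $i=n$, it is a posterior given $V_J$. Hence $\sigma_i(a)\le1/m$. By (6), $\sigma_i$ is also the posterior of $x_i$ given the protocol's transcript. ∎

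**Proof of Lemma 3.** Fix $a_0\in\mathcal X$. For given $i$, $z_{<i}$ and $a$, write $r=R_i(\cdot\mid z_{<i},a)$ and $r_0=R_i(\cdot\mid z_{<i},a_0)$. Let

$$\Delta^+=\sum(r-e^\varepsilon r_0)_+,\qquad\Delta^-=\sum(e^{-\varepsilon}r_0-r)_+,$$

where the sums range over messages. Clip $r$ pointwise to $[e^{-\varepsilon}r_0,e^\varepsilon r_0]$. Then restore total mass 1 within these bounds, which is possible because $e^{-\varepsilon}\le1\le e^\varepsilon$. The two steps change $r$ by $\Delta^++\Delta^-$ and $|\Delta^+-\Delta^-|$ in $\ell_1$ norm. The result is therefore within TV distance $\Delta^++\Delta^-$ of $r$. The modified protocol is $2\varepsilon$-local.

Fix an input $x$, take $a=x_i$, and obtain $x'$ by replacing $x_i$ with $a_0$. Let $Q_x$ and $Q_{x'}$ be the original transcript laws. They agree on $z_{<i}$, so

$$\mathbb E_{Q_x}\Delta^+=\sum_{z_{\le i}}\big(Q_x(z_{\le i})-e^\varepsilon Q_{x'}(z_{\le i})\big)_+\le\delta.$$

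Likewise, $\mathbb E_{Q_x}\Delta^-\le e^{-\varepsilon}\delta$. Couple the two protocols until they first disagree. This happens at step $i$ with probability at most $2\delta$. ∎

**Proof of Theorem 2.** Take $\pi$ uniform, and take $p=1$ in parts 1 and 2. By (3) and Pinsker's inequality, $\mathrm{TV}(P_x,Q_x)\le\eta/\sqrt p$ for every $x$.

Given $X=x$, the law of $J$ and of the values outside the snapshot does not depend on $x$. Hence $\mathbb E_{x\sim\mu}\mathbb E_{P_x}\ell(x,Z_n)\le\alpha$ for every pair $(\mu,\ell)$. The induced protocol thus has error at most $\alpha+\eta/\sqrt p$. Parts 1 and 3 follow from Lemma 2.

For part 2, the conditioning used in Lemma 2(a) shows that $x\mapsto P_x$ is $(\varepsilon,\delta)$-private. Then $x\mapsto Q_x$ is $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-private, and Lemma 3 applies. ∎

**Proof of Lemma 4.** Draw $z_0$ once. When a tuple is inserted at rank $i$, draw its message from $R_i$, given $z_0$, the messages of the older live tuples, and its own value. Keep this message for the tuple's lifespan. Those older tuples stay at least as long, so the live messages always form a correctly distributed transcript. Release the protocol's output on it.

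The joint law of all messages is a product, in which each value appears in exactly one factor. This gives $\varepsilon$-privacy. It also shows that, for uniform values, a tuple's posterior given all messages and all other values equals its posterior in the protocol. The adversary's posterior is an average of such posteriors, which gives safety. ∎

**Proof of Corollary 1.** Call a value $a$ *heavy* for $i$ if $\sigma_i(a)\ge1/(m\lambda)$. Each $i$ has at least $m$ heavy values. Otherwise, by Lemma 2(b), the total mass of $\sigma_i$ would be below $(m-1)/m+\lambda/(m\lambda)=1$. Let $n_a$ be the number of ranks for which $a$ is heavy, so that $\sum_an_a\ge mn$.

Suppose that the released table has fewer than $mn$ rows. Then some $a$ occurs in it fewer than $n_a$ times. Consider the event that all $n_a$ of these tuples have value $a$. By truthfulness, its probability given $Z$ is 0. Under $\sigma_1\times\dots\times\sigma_n$, its probability is at least $(m\lambda)^{-n}$. By (2) and Pinsker's inequality, the expected TV distance between these two distributions is at most $\frac n2\sqrt{\ln\lambda/(pB)}$. Markov's inequality gives the bound.

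For the converse, give each tuple, at insertion, a uniformly random set of $m-1$ other values. Publish its $m$ values in sorted order throughout its lifespan. Given all these sets and all other tuples' values, the tuple's value is uniform on its set. ∎

**Proof of Lemma 5.** View words as nodes of a tree. Call an assignment to $\mathcal O(n,\lambda B)$ *balanced* if the children of each internal node carry every value exactly $B$ times. The publisher draws a uniform balanced assignment $\tilde x$, and runs the offline mechanism on it in advance.

It then builds an embedding $\psi$ of the real tree, mapping root to root. A newly inserted tuple with value $a$ is mapped to a uniformly chosen unused child of its parent's image that has value $a$. At each timestamp, the publisher outputs the precomputed release of the image leaf. The two snapshots have the same values, so the error is at most $\alpha$.

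Fix the real assignment $x$. The number of choices at each step does not depend on $\tilde x$ or on earlier choices. Hence $(\psi,\tilde x)$ is uniform among the pairs with $\tilde x$ balanced and $\tilde x\circ\psi=x$.

Suppose that $x'$ changes the value of $u$ from $a$ to $a'$. Swap the value of $\psi(u)$ with that of a uniformly chosen unused sibling having value $a'$. Such a sibling exists, since at most $B-1$ siblings are used. The numbers of possible swaps and of reverse swaps depend only on $x$ and $x'$, so the result is uniform among the pairs for $x'$. This coupling preserves $\psi$ and changes two values of $\tilde x$. Applying Definition 3 twice finishes the proof. ∎

**Proof of Theorem 3.** The times of all phases, refreshes and answers are determined by the history alone.

*Privacy.* A tuple $u$ lies in band $j$ during an interval of timestamps $[t_1,t_2]$. A phase of band $j$ can start in $(t_1,t_2]$ only when some counter $c_h$ with $h<j$ reaches $\tau s$. Between two such events for the same $h$, at least $\tau s$ tuples older than $u$ are deleted. Each of these deletions lowers the rank of $u$, which falls by less than $s$ during $[t_1,t_2]$. So there are at most $1+1/\tau$ such events for each $h$.

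It follows that $u$ meets at most $1+(k-1)(1+1/\tau)\le2k/\tau$ phases in each band. Over its whole life, it gives at most $2qk^2/\tau$ bits. Given all previously drawn candidates, thresholds and bits, changing the value of $u$ alters the probability of each of its bits by a factor of at most $(1+\gamma)/(1-\gamma)\le e^{3\gamma}$. No other random choice is affected. The total factor is at most $\exp(6\gamma qk^2/\tau)=e^\varepsilon$.

*Accuracy.* Fix $t$ and $j$. Condition on $z_0$ and on all randomness of the bands below $j$. This fixes the current $z_{<j}$, and is independent of the coins of band $j$. A refresh of any lower band starts a new phase of band $j$. Its current phase therefore uses the current $z_{<j}$.

Let $\rho$ be the empirical distribution of band $j$ at time $t$, and let $\bar\phi_r=\mathbb E_{a\sim\rho}\phi_r(a)$. Consider the ideal rule that takes the first $w_r$ with $\theta_r\le\bar\phi_r$. Each trial proposes and accepts a message $w$ with probability $e^{-1}\mathbb E_{a\sim\rho}R_j(w\mid z_{<j},a)$. Hence the rule accepts no candidate with probability $(1-1/e)^q\le\eta/(3k)$. Otherwise, it returns an exact sample of person $j$'s message on an input drawn from $\rho$.

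Let $t'\le t$ be the last refresh of $z_j$. In any update, the number of tuples leaving band $j$ is at most the number deleted from bands $1,\dots,j$. Since $c_j<\tau s$, the mean of $\phi_r$ over the band has changed by at most $\tau$ since $t'$.

Given the candidates, the $s$ bits used for $e_r$ at time $t'$ are independent, and $e_r$ is an unbiased estimate of the mean at $t'$. By Hoeffding's inequality, $|e_r-\bar\phi_r|\le2\tau$ holds for all $r$, except with probability $2q\exp(-2s\gamma^2\tau^2)\le\eta/(3k)$. Also, $|\theta_r-\bar\phi_r|>2\tau$ holds for all $r$, except with probability $4\tau q=\eta/(3k)$. When both hold, the algorithm accepts the same trials as the ideal rule.

Thus the conditional law of $z_j$ is within $\eta/k$ of the desired one. Summing over $j$ completes the proof. ∎

**Proof of Corollary 2.** We use two simulations from [17], both for independent, identically distributed inputs and constant $\varepsilon$.

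1. An $\varepsilon$-local protocol for $n$ persons can be simulated within TV distance $\beta$ by $\mathrm{poly}(n,1/\beta)$ statistical queries of tolerance $1/\mathrm{poly}(n,1/\beta)$.
2. Any $M$ adaptive statistical queries of tolerance $\xi$ can be answered, with probability $1-\beta$, by a 1-local protocol for $\mathrm{poly}(M,1/\xi,\log(1/\beta))$ persons, each speaking once.

A perpetual learner gives a local learner by Theorem 2 with large $B$, and hence a statistical query learner by the first simulation. In the other direction, apply the second simulation and then Theorem 3. If the snapshot consists of independent examples, so does a sample with one tuple from each band. ∎

**Proof of Corollary 3.** Restrict $\mathcal X$ to the support of the distribution, and regard each batch as one tuple with a value in $\mathcal X^s$. Inequality 2, with $p=1$, bounds the mean relative entropy by $k^2s\ln\lambda/(2B)$. Pinsker's inequality gives the stated loss. Lemma 2(a), applied to batch values that differ in one tuple, gives the privacy of each message. ∎

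**Proof of Lemma 6.** The intervals

$$I_h(t)=\big(b^{h+1}\lfloor t/b^{h+1}\rfloor,\ b^h\lfloor t/b^h\rfloor\big],\qquad0\le h<H,$$

partition $(0,t]$. For each $h$, a timestamp lies in fewer than $b$ distinct intervals of this form. When such an interval ends, form a group from the live tuples inserted during it. Whenever more than $1/9$ of the interval's latest group has been deleted, form a new group from the survivors.

Each interval produces at most $1+\log_{9/8}n$ nonempty groups, which proves property 1. The latest groups of the intervals $I_h(t)$ satisfy property 2. ∎

**Proof of Theorem 4.** Put $s=n/K$.

*Upper bound.* Apply Lemma 6 with $b=\lfloor\sqrt n\rfloor+1$, so that $N=O(\sqrt n\log n)$. For each group, compute

$$f(G)=\frac1{|G|}\sum_{u,u'\in G}(-1)^{\langle x_u,x_{u'}\rangle}.$$

Changing one value alters $f(G)$ by at most 4. Adding Laplace noise of scale $4N/\varepsilon=o(n)$ to every $f(G)$ is therefore $\varepsilon$-private [10].

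At a timestamp, take the current group with the most live tuples. Their number $g$ is at least $n/H=10s$. If the promise holds, at least $g(g-s)\ge0.9g^2$ ordered pairs contribute $(-1)^c$, out of at most $81g^2/64$ pairs. Hence

$$(-1)^cf(G)\ge\frac{(1.8-81/64)\,g^2}{9g/8}\ge\frac{4g}9=\Omega(n).$$

The sign of the noisy value reveals $c$ with probability $1-o(1)$.

*Lower bound.* Use the batched odometer history with $k=K$ and $B=n^2$, and give all tuples of a batch the same value. The publisher becomes an $s\varepsilon$-private publisher on $\mathcal O(K,B)$. Take $\pi$ uniform and $p=1$. By (2), $\mathbb E_x\mathrm{KL}(P_x\|Q_x)=O(1/n)$. By Lemma 2(a) and Bayes' rule, $\sigma_i(a)\le e^{s\varepsilon}2^{-n}$.

Fix a transcript $z$ and a nonempty set $F$ of unordered pairs of blocks. Consider the mean of $(-1)^{\sum_{\{i,j\}\in F}\langle x_i,x_j\rangle}$ under the product of the signatures. Choose one pair in $F$, and condition on all other coordinates. What remains is a bilinear form in the Hadamard matrix, whose spectral norm is $2^{n/2}$. Its two vectors have Euclidean norm at most $e^{s\varepsilon}2^{-n/2}$. The mean therefore has absolute value at most $\beta=e^{2s\varepsilon}2^{-n/2}$, which is $o(1)$ because $s\le n/10$.

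Let $A_c$ be the set of inputs whose $M=\binom K2$ inner products all equal $c$. Expand its indicator into characters, and use (6). Given any transcript of the induced protocol on uniform inputs, $A_c$ has probability within $\beta$ of the constant $2^{-M}$. The same is then true of $\pi^K(A_c)$.

By Bayes' rule, conditioning on $A_c$ changes the probability of each transcript by a factor $1\pm o(1)$. So the protocol's errors on uniform inputs from $A_0$ and from $A_1$ sum to at least $1-o(1)$. Since $\pi^K(A_c)=\Omega(1)$, the mean of $\mathrm{KL}(P_x\|Q_x)$ over $A_c$ is still $O(1/n)$. By Pinsker's inequality, the publisher has error at least $1/2-o(1)$. ∎

**Proof of Theorem 5.** *Upper bound.* Apply Lemma 6 with $b=2$ and $H=O(n/\log^2n)$, so that $N=O(H\log n)$. Let $\mathrm{err}_G(c')$ count the tuples of $G$ that are inconsistent with the parity $c'$. For $1\le i\le d$, put

$$f_i(G)=\min_{c':\,c'_i=0}\mathrm{err}_G(c')-\min_{c':\,c'_i=1}\mathrm{err}_G(c').$$

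The vector of all these numbers, over all groups, has $\ell_2$ sensitivity $\Delta\le2\sqrt{dN}$. For $\varepsilon<1$, independent Gaussian noise of variance $O(\Delta^2\ln(1/\delta)/\varepsilon^2)=O(H\log^3n)$ per entry ensures $(\varepsilon,\delta)$-privacy [12, Theorem A.1]. The publisher declares $c_i=1$ if the noisy values $f_i(G)$ of the current groups have a positive sum, and $c_i=0$ otherwise.

Fix a timestamp, and let $\zeta=\ln(nH2^d)=O(\log n)$. A wrong parity errs on each of a group's $g$ live tuples independently with probability $1/2$. By Hoeffding's inequality, it makes fewer than $g/4-\zeta/2$ errors with probability at most $e^{-\zeta}$. With probability at least $1-1/n$, this happens for no current group and no wrong parity.

The true parity errs only on deleted tuples, of which a group has at most $g/8$. Thus $(2c_i-1)f_i(G)\ge g/8-\zeta/2$, and the sum over the current groups is at least $n/8-H\zeta/2=n/8-o(n)$. The noise in this sum has variance $O(H^2\log^3n)=O(n^2/\log n)$. Each bit is therefore wrong with probability $n^{-\Omega(1)}$, and a union bound over the $d$ bits gives error $o(1)$.

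*Lower bound.* We use the standard Fourier argument (compare [17]). Relative to the uniform distribution on $\mathcal X$, the distribution for parity $c$ has density $1+\chi_c$, where the functions $\chi_c(v,y)=(-1)^{y+\langle c,v\rangle}$ are orthonormal.

Fix a step of a $2\varepsilon$-local protocol, and the preceding messages. Let $r$ and $r_c$ be the laws of the next message under uniform inputs and under parity $c$. For each message $w$, Bessel's inequality and local privacy give

$$\sum_c\big(r_c(w)-r(w)\big)^2\le\mathbb E_a\big[R_i(w\mid z_{<i},a)^2\big]\le e^{4\varepsilon}r(w)^2,$$

where $a$ is uniform. Also, $r_c\ge e^{-2\varepsilon}r$. Since $\mathrm{KL}(r\|r_c)\le\sum_w(r(w)-r_c(w))^2/r_c(w)$, it follows that $\sum_c\mathrm{KL}(r\|r_c)\le e^{6\varepsilon}$.

By the chain rule, the relative entropy between the corresponding transcripts, averaged over $c$, is at most $ne^{6\varepsilon}2^{-d}=O(1/n)$. Under uniform inputs, the output equals a random $c$ with probability at most $2^{-d}$. By Pinsker's inequality, the protocol has error $1-o(1)$.

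Finally, $\lambda\le4n^2$. With $B=n^7$, the quantity $\eta$ of Theorem 2 satisfies $n\eta=o(1)$, and $n\delta=o(1)$ as well. Part 2 of that theorem transfers the bound to publishers. ∎
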